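# Population Control meets Borel–Cantelli: the Price of Escaping Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Cauwet and Teytaud proved that exponential population growth does not get an evolution strategy out of a local minimum to which it is assumed to converge. We ask what growth would, for the self-adaptive strategy underlying test-based population size adaptation (TBPSA), with a fixed selection ratio in dimension $d$.

For a learning rate $\tau\le1/\sqrt d$ and deterministic population sizes with $\sum_n\lambda_n^{-1/4}<\infty$, the answer is exact. The algorithm almost surely approaches the optimum of every smooth coercive function if and only if there is no $A$ such that
$$\lambda_n=O\big(A^n\,e^{\tau^2\kappa^2n^2/2}\,(n!)^{-\kappa/2}\big),$$
where $\kappa$ is an explicit constant.

We then consider any $\tau>0$ and any adaptive population rule, assuming a selection ratio below $1/2$ and a large enough minimum population. If the rule is globally convergent, then on the sphere its best point after $T$ evaluations is, infinitely often, at distance at least $T^{-1/d}\exp(-(\tau+o(1))\sqrt{2\log T})$ from the optimum. This bound is attained, and its exponent $1/d$ is that of pure random search.

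## 1 Introduction

### 1.1 Population control

Population control enlarges the population when progress stalls. It was designed for noisy problems [9], and TBPSA is its variant in Nevergrad [12]. Cauwet and Teytaud [5] study it without noise, recommending the best visited point (NaiveTBPSA), and prove that it leaves bounded plateaus.

Their Theorem 1 goes the other way. Suppose that the population grows by a bounded factor per generation, the parents stay bounded, and the offspring step-sizes decay exponentially. Then with high probability all offspring stay in a fixed ball. This covers general update rules, but local convergence is a hypothesis and faster growth is not treated.

### 1.2 Multimodal optimization

We determine how far this negative result extends for the update rule of TBPSA, without assuming local convergence.

- **Growth.** Consider deterministic schedules with $\sum\lambda_n^{-1/4}<\infty$. For $\tau\le1$, the critical growth is $\exp(\Theta(n^2))$. For $\tau\le1/\sqrt d$, which includes the customary learning rates, we give a necessary and sufficient condition (Theorem 1, Corollary 1).
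- **Cost.** Consider adaptive rules with selection ratio below $1/2$ and a large enough minimum population. The parent can be trapped however large the population is (Theorem 2). The best visited point can be made globally convergent, but only by giving up fast convergence on the sphere (Theorem 3).

The exact threshold has two sources. No function shrinks the step-size faster than a sphere centered at the parent. Moreover, when $\tau^2d\le1$, this centered position is stable, so one fixed function sustains the worst possible rate forever.

### 1.3 Known Convergence Results

**Local convergence.** Auger [3] analyzes the self-adaptive $(1,\lambda)$-ES on the sphere through Markov chains. Omeradzic and Beyer [11] study large populations by approximations and experiments. Gissler [7] proves linear convergence to nondegenerate local minima with high probability, for a constant population and another step-size rule. These works do not quantify over population rules.

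**Global convergence.** Global convergence is classically obtained by keeping enough sampling probability everywhere [14], for instance through random diversification [4] or mixing with a fixed distribution [10]. Diversification is compatible with fast local rates [4]. Step-size adaptation alone can cause premature convergence [13]. For the discrete cross-entropy method, [6] gives necessary conditions and sufficient conditions on the smoothing parameters. The closest work to ours is [5], from which we take the union bound over offspring and the device of modifying a function outside a ball.

**Other borrowed ideas.** Lemma 6 combines the quantile improvement argument of Akimoto and Ollivier [2], Hansen's observation that self-adaptation increases the step-size on linear functions when $\mu<\lambda/2$ [8], and a potential penalizing small step-sizes as in [1].

### 1.4 Optimization Algorithms

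Fix $d\ge1$, $\tau>0$, a rational $\theta\in(0,1)$, and an initial state $(x_0,\sigma_0)$. Let $N$ and $Z$ be independent standard Gaussians in $\mathbb R$ and $\mathbb R^d$, and put $W=e^{\tau N}Z$. The density $p$ of $W$ is positive, bounded, radial and strictly decreasing in the radius.

Generation $n\ge0$ draws $\lambda_n$ independent copies $(N_{n,i},W_{n,i})$ and evaluates the offspring $x_{n,i}=x_n+\sigma_nW_{n,i}$ in index order. Let $I_n$ index the $\mu_n=\theta\lambda_n$ lowest fitness values, with ties broken at random. Then
$$x_{n+1}=\frac1{\mu_n}\sum_{i\in I_n}x_{n,i},\qquad \log\sigma_{n+1}=\log\sigma_n+\frac\tau{\mu_n}\sum_{i\in I_n}N_{n,i}.$$

A *rule* chooses $\lambda_n$, with $\theta\lambda_n$ a positive integer, from past points, step-sizes, fitness values and its own randomness. A *schedule* is a deterministic sequence $(\lambda_n)$. As described in [5], TBPSA is a rule with $\theta=1/4$ and $\tau=1$.

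We write $\mathcal F_n$ for the history before generation $n$ is sampled, including $\lambda_n$. Constants $C$ depend only on $d,\tau,\theta$ and may change from line to line. We use Lévy's Borel–Cantelli lemma: for events $A_n\in\mathcal F_{n+1}$, almost surely, infinitely many $A_n$ occur if and only if $\sum P(A_n\mid\mathcal F_n)=\infty$.

## 2 How fast must the population grow?

**Definition 1.** A rule is *globally convergent* if, on every $C^\infty$ coercive $f$, the offspring almost surely come arbitrarily close to $\arg\min f$.

Equivalently, the fitness of the best visited point tends to $\min f$.

**Definition 2.** Let $\chi_k$ be the norm of a standard Gaussian in $\mathbb R^k$, independent of $N$. Let $G_k$ be the distribution function of $\tau N+\log\chi_k$. Define
$$\kappa_k=\frac{G_k'(G_k^{-1}(\theta))}{\theta},\qquad\gamma_k=\tau^2\kappa_k,\qquad\Lambda_k(n)=\frac{\exp(\tau^2\kappa_k^2n^2/2)}{(n!)^{\kappa_k/2}}.$$

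**Theorem 1 (critical population growth).** *Consider a schedule with $\sum_n\lambda_n^{-1/4}<\infty$.*

*(a) If $\limsup_n(\lambda_n/\Lambda_d(n))^{1/n}=\infty$, then on every measurable $f$ the offspring are almost surely dense in $\mathbb R^d$.*

*(b) Let $1\le k\le d$ be an integer with $k\tau^2\le1$. If $\limsup_n(\lambda_n/\Lambda_k(n))^{1/n}<\infty$, then the schedule is not globally convergent.*

Taking $k=d$ gives a characterization.

**Corollary 1 (exact threshold).** *If $\tau\le1/\sqrt d$, a schedule with $\sum_n\lambda_n^{-1/4}<\infty$ is globally convergent if and only if $\limsup_n(\lambda_n/\Lambda_d(n))^{1/n}=\infty$.*

### 2.1 Large populations follow an ideal step

**Lemma 1.** *If, on some smooth $f\ge0$, the set of offspring is bounded with positive probability, then the rule is not globally convergent.*

**Proof:** Choose $R$ such that all offspring lie in $B(0,R)$ with positive probability. Let $g$ be smooth, coercive, equal to $f$ on $B(0,R+1)$, and negative somewhere. With the same randomness, the runs on $f$ and $g$ coincide on this event, and stay at distance at least $1$ from $\arg\min g$. ∎

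Freeze the state $(x_n,\sigma_n)$. Let $F$ be the distribution function of $Y=f(x_n+\sigma_nW)$, and let $U$ be an independent uniform variable used to break ties. The rank
$$V=F(Y-)+U\,(F(Y)-F(Y-))$$
is uniform on $[0,1]$, and selection keeps the offspring of smallest rank. Put $S_n=\{V\le\theta\}$ and $\xi=(W,\tau N)$. The *ideal step* is $(b_n,m_n)=E[\xi\mid S_n]$, whose norm is at most $E|\xi|/\theta$. The error of the actual step is
$$\varepsilon_n=\Big|\Big(\frac{x_{n+1}-x_n}{\sigma_n},\ \log\frac{\sigma_{n+1}}{\sigma_n}\Big)-(b_n,m_n)\Big|.$$

**Lemma 2.** *For every rule and every measurable $f$, $E[\varepsilon_n^2\mid\mathcal F_n]\le C\lambda_n^{-1/2}$.*

**Proof:** Condition on $\mathcal F_n$ and drop the index $n$. The sets $I$ and $J=\{i:V_i\le\theta\}$ are nested. They differ in $D=\big||J|-\mu\big|$ elements, and $ED^2\le\lambda$. By Cauchy–Schwarz, applied twice,
$$E\Big|\sum_I\xi_i-\sum_J\xi_i\Big|^2\le E\Big[D\sum_{i\le\lambda}|\xi_i|^2\Big]\le\lambda^{3/2}(E|\xi|^4)^{1/2}.$$
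Also, $\sum_J\xi_i$ has mean $\mu E[\xi\mid S]$ and total variance at most $\lambda E|\xi|^2$. Divide by $\mu^2=\theta^2\lambda^2$. ∎

Let $Q(t)=(t^2-t\log t)/(2\tau^2)$, with $Q(0)=0$. Then
$$Q'(t)\ge\frac t{2\tau^2},\qquad\log\Lambda_k(n)=Q(\gamma_kn)+O(n).\tag{1}$$

**Lemma 3.** *For $t\ge1$,*
$$P(|W|\ge e^t)\le e^{-Q(t)+Ct},\qquad\min_{|w|\le e^t}p(w)\ge e^{-Q(t)-Ct}.$$

**Proof:** For $\alpha>0$, comparison with the next even moment gives $E|Z|^\alpha\le(d+\alpha)^{\alpha/2}$. Hence $E|W|^\alpha\le e^{\alpha^2\tau^2/2}(d+\alpha)^{\alpha/2}$. Markov's inequality with $\alpha=t/\tau^2$ gives the first bound.

For the second, write
$$p(w)=(2\pi)^{-d/2}\,E\big[e^{-d\tau N}\exp(-|w|^2e^{-2\tau N}/2)\big].$$
Restrict to $\tau N\in[s,s+1]$, where $s=t-\frac12\log t$. There $|w|^2e^{-2\tau N}\le t$, so the integrand is at least $e^{-Ct}$. This event has probability at least $C^{-1}e^{-(s+1)^2/(2\tau^2)}\ge e^{-Q(t)-Ct}$. ∎

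### 2.2 Above the threshold, no function can trap the offspring

Let $q$ be the $\theta$-quantile of $|W|$.

**Lemma 4 (the centered sphere is the worst case).** *For every measurable $f$ and every state,*
$$m_n\ge\tau E[N\mid|W|\le q]=-\gamma_d.$$

**Proof:** Given $W=w$, the density of $N$ at $v$ is proportional to
$$\exp(-v^2/2-d\tau v-|w|^2e^{-2\tau v}/2).$$
This family has an increasing likelihood ratio in $|w|$. Therefore $E[N\mid W]=\psi(|W|)$ with $\psi$ nondecreasing. Pointwise,
$$(\psi(|W|)-\psi(q))\,(1_{S_n}-1_{|W|\le q})\ge0.$$
Both events have probability $\theta$ and depend only on $(W,U)$. Taking expectations gives the inequality.

Shifting $N$ by $s$ gives
$$G_d(\log q-\tau s)=E[e^{sN-s^2/2}1_{|W|\le q}].$$
Differentiating at $s=0$ gives the equality. ∎

**Proof of Theorem 1(a):** Write $\gamma=\gamma_d$. By Lemma 2, $\sum\varepsilon_n<\infty$ almost surely. By Lemma 4 and the boundedness of $m_n$, there is a finite random $K$ with
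$$\sigma_j\le K\sigma_ne^{\gamma(n-j)}\quad(j\le n),\qquad\sigma_n\le Ke^{Cn}.$$
We also have $|x_n-x_0|\le\sum_{j<n}\sigma_j(C+\varepsilon_j)$. Summing the geometric series, and using the case $j=0$ to absorb constants, gives
$$1+|x_n|=O(\sigma_ne^{\gamma n}).$$

Fix a ball $B$. For some finite random $L\ge1$, we have $|y-x_n|/\sigma_n\le e^{\gamma n+L}$ for all $y\in B$ and all $n$. Lemma 3 and (1) give, for $n\ge1$,
$$P(x_{n,1}\in B\mid\mathcal F_n)\ge\operatorname{vol}(B)\,\sigma_n^{-d}\,e^{-Q(\gamma n+L)-C(\gamma n+L)}\ge\frac{e^{-K'n}}{\Lambda_d(n)},$$
with $K'$ random and finite.

By assumption, the right-hand side exceeds $1/\lambda_n$ infinitely often. Each such generation hits $B$ with conditional probability at least $1-1/e$. By Lévy's lemma, $B$ is hit almost surely. Apply this to all rational balls. ∎

### 2.3 Below the threshold, a quadratic well is a trap

Consider the sphere $|x|^2$ in dimension $k$. In the next lemma, $W$ and $q$ refer to that dimension. For $u=x/\sigma$, let $r(u)$ be the $\theta$-quantile of $|u+W|$. It is 1-Lipschitz, and $r(0)=q$. Put
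$$S(u)=\{|u+W|\le r(u)\},\qquad m(u)=\tau E[N\mid S(u)].$$

**Lemma 5 (the ideal step on the sphere).** *We have $E[u+W\mid S(u)]=a(u)u$ with $0<a(u)<1$. The functions $a$ and $m$ are continuous, and*
$$a(0)=1-\kappa_k/k,\qquad|m(u)+\gamma_k|\le C|u|.$$

**Proof:** Condition on $s=e^{\tau N}$, and write $X=u+sZ$ and $r=r(u)$. Let
$$h(y)=P(|y|^2+s^2\chi_2^2\le r^2)=\big(1-e^{-(r^2-|y|^2)/(2s^2)}\big)_+.$$
This function is Lipschitz, with $s^2\nabla h(y)=-y(1_{|y|\le r}-h(y))$ almost everywhere. Gaussian integration by parts gives $E[(X-u)h(X)]=s^2E\nabla h(X)$, that is,
$$E[X1_{|X|\le r}]=u\,Eh(X).$$
Averaging over $N$ proves the first identity, with
$$a(u)=\theta^{-1}P\big(|u+W|^2+e^{2\tau N}\chi_2^2\le r(u)^2\big)\in(0,1),$$
where $\chi_2$ is independent of $(N,Z)$. Continuity of $a$ and $m$ follows by dominated convergence.

In particular, $a(0)=G_{k+2}(\log q)/\theta$. The densities $g_k$ of $\chi_k$ satisfy $g_{k+2}(t)=g_k(t)-(tg_k(t))'/k$. Integrating and averaging over $N$ gives $G_{k+2}=G_k-G_k'/k$. Hence $a(0)=1-\kappa_k/k$.

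Finally, $m(0)=-\gamma_k$ by Lemma 4. The events $S(u)$ and $S(0)$ differ only if $\big||W|-q\big|\le2|u|$. Given $N$, this has probability at most $Ce^{-\tau N}|u|$, since $g_k$ is bounded. As $E[|N|e^{-\tau N}]<\infty$, the last claim follows. ∎

**Proof of Theorem 1(b):** Translate so that $x_0=0$. Let $f$ be the sum of the squares of the first $k$ coordinates, and let $u_n$ consist of the first $k$ coordinates of $x_n/\sigma_n$. Write $\gamma=\gamma_k$.

*The centered position is stable.* Lemma 5 gives
$$|u_{n+1}|\le(a(u_n)|u_n|+\varepsilon_n)\,e^{-m(u_n)+\varepsilon_n}.$$
Since $k\tau^2\le1$,
$$a(0)e^{-m(0)}=(1-\kappa_k/k)\,e^{\tau^2\kappa_k}<e^{\kappa_k(\tau^2-1/k)}\le1.\tag{2}$$
By continuity, there are $\delta>0$, $\rho\in(0,1)$ and $C_1$ such that
$$|u_{n+1}|\le\rho|u_n|+C_1\varepsilon_n\qquad\text{whenever }|u_n|,\varepsilon_n\le\delta.$$

Put $\eta=\delta/(1+C_1)$ and $H=\{\sum\varepsilon_n\le\eta\}$. On $H$, induction gives
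$$|u_n|\le C_1\sum_{j<n}\rho^{n-1-j}\varepsilon_j\le\delta,$$
so $\sum|u_n|\le\delta/(1-\rho)$. By Lemma 5, $\log\sigma_n+\gamma n$ is then bounded. Moreover, $|x_{n+1}-x_n|\le\sigma_n(C+\eta)$. Thus, for a deterministic $K$,
$$\sigma_n\le Ke^{-\gamma n}\quad\text{and}\quad|x_n|\le K\quad\text{for all }n,\text{ on }H.\tag{3}$$

*The event $H$ has positive probability.* By Lemma 2 and Markov's inequality, there is $n_0\ge1$ such that
$$P\Big(\sum_{n\ge n_0}\varepsilon_n\le\eta/2\ \Big|\ \mathcal F_{n_0}\Big)\ge\frac12.$$
The vector $\xi$ has a positive density. In each earlier generation, all its $\lambda_n$ copies therefore lie within $\eta/(2n_0)$ of $(b_n,m_n)$ with positive conditional probability. This forces $\varepsilon_n\le\eta/(2n_0)$. Hence $P(H)>0$.

*The offspring stay bounded.* By assumption and (1), $\lambda_n\le e^{Q(\gamma n)+O(n+1)}$. Let $L\ge1$. By (3), Lemma 3 and the bound on $Q'$, the probability that $H$ holds and some offspring has norm above $K+Ke^L$ is at most
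$$\sum_{n\ge0}\lambda_nP(|W|\ge e^{\gamma n+L})\le\sum_{n\ge0}\exp\Big(K'(n+L)-\frac{2\gamma nL+L^2}{4\tau^2}\Big),$$
where $K'$ does not depend on $L$. This tends to $0$ as $L\to\infty$, so it is eventually smaller than $P(H)$. Lemma 1 concludes. ∎

**Remarks.** Let $c_\theta$ be minus the mean of $N$ conditioned on its lowest $\theta$-fraction, so that $c_{1/4}\approx1.271$. Lemma 4 gives $\tau\kappa_d=-E[N\mid|W|\le q]\le c_\theta$.

- Take $\tau=1/\sqrt d$ and let $d\to\infty$. Since $\sqrt d\log(\chi_d/\sqrt d)$ tends to a centered Gaussian of variance $1/2$, we get $\tau\kappa_d\to c_\theta\sqrt{2/3}$. For $\theta=1/4$, the critical coefficient of $n^2$ in $\log\lambda_n$ tends to $c_{1/4}^2/3\approx0.539$.
- Take $\tau=1$ and $\theta=1/4$, as in [5]. In every dimension, $\log\lambda_n\sim\alpha n^2$ suffices for $\alpha\ge0.81$. It fails for $\alpha<\kappa_1^2/2$, which is numerically about $0.33$.

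## 3 What does global convergence cost?

We now allow adaptive rules and any $\tau>0$. Throughout this section, $\theta<1/2$, and the sphere is $f(x)=|x|^2$ in dimension $d$.

### 3.1 Population control cannot undo convergence on the sphere

For a state $(x,\sigma)$ and a parameter $\beta>0$, put
$$u=x/\sigma,\qquad\Psi=\log r(u),\qquad\Phi=\log(\sigma r(u))+\beta\Psi.$$

The probability $P(|u+W|\le t)$ is strictly decreasing in $|u|$ for each $t>0$. This follows from the strict radial monotonicity of $p$, by reflection in the hyperplane bisecting two centers. In particular, $r(u)\ge q$. Also $|u|\le r(u)+w$ for any $w$ with $P(|W|>w)<\theta$. Consequently,
$$1+|u|\le Cr(u),\qquad|x|+\sigma\le Ce^\Phi,\tag{4}$$
for the value of $\beta$ fixed in the next lemma.

**Lemma 6.** *There are $\beta,c,C_0,u_*>0$, depending only on $d,\tau,\theta$, with the following property. Any step within distance $\varepsilon$ of the ideal step on the sphere changes $\Phi$ and $\Psi$ by*
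$$\Delta\Phi\le-3c+C_0\varepsilon,\qquad\Delta\Psi\le-3c+C_0\varepsilon+C_01_{|u|\le u_*}.$$

**Proof:** Let $\ell(u)$ be the change of $\log(\sigma r(u))$ under the ideal step. It is continuous. We first show that it is negative.

Put $s=m(u)/\tau=E[N\mid S(u)]$. A shift of $N$ and Jensen's inequality give
$$P(|u+e^{m(u)}W|\le r(u))=E[1_{S(u)}e^{sN-s^2/2}]\ge\theta e^{s^2/2}.$$
If $u=0$, this exceeds $\theta$ because $s\ne0$. If $u\ne0$, moving the center from $u$ to $a(u)u$ strictly increases the probability. In both cases the new quantile radius is smaller, so $\ell(u)<0$.

Next let $u=te_1$ with $t\to\infty$. Then $|u+W|-t$ tends to the first coordinate $W^{(1)}$. Hence $r(u)-t$ tends to the $\theta$-quantile $w_\theta<0$ of $W^{(1)}$, and
$$m(u)\to m_\infty=\frac\tau\theta E\big[N\,P(Z^{(1)}\le w_\theta e^{-\tau N}\mid N)\big].$$
The conditional probability is strictly increasing in $N$, so $m_\infty>0$.

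By rotation invariance, we can choose $u_*$ with $m\ge m_\infty/2$ for $|u|>u_*$. Choose $\delta>0$ with $\ell\le-\delta$ for $|u|\le u_*$, and set $\beta=\delta/(2\gamma_d)$. The ideal step has $\Delta\Psi=\ell-m$ and $\Delta\Phi=\ell+\beta\Delta\Psi$. Thus:

- for $|u|\le u_*$, Lemma 4 gives $\Delta\Psi\le\gamma_d$ and $\Delta\Phi\le-\delta/2$;
- for $|u|>u_*$, we have $\Delta\Psi\le-m_\infty/2$ and $\Delta\Phi\le-\beta m_\infty/2$.

This proves the claim for $\varepsilon=0$.

At fixed $\sigma$, the function $\Psi$ is $1/(q\sigma)$-Lipschitz in $x$. At fixed $x$, it is Lipschitz in $\log\sigma$, with constant $\sup|u|/r(u)<\infty$. The ideal step changes $\sigma$ by a bounded factor. An error $\varepsilon$ therefore changes $\Psi$ and $\Phi$ by at most $C\varepsilon$. ∎

**Definition 3.** Using Lemma 2, fix $\lambda_{\min}=\lambda_{\min}(d,\tau,\theta)$ such that $\lambda_n\ge\lambda_{\min}$ implies $C_0E[\varepsilon_n\mid\mathcal F_n]\le c$. A rule is *floored* if it always chooses $\lambda_n\ge\lambda_{\min}$.

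TBPSA keeps its population at least as large as the number of parallel workers [5]. It is therefore floored when that number is large enough.

The martingale
$$M_n=C_0\sum_{j<n}\big(\varepsilon_j-E[\varepsilon_j\mid\mathcal F_j]\big)$$
satisfies $EM_n^2\le Cn$. For every $\alpha>0$, Doob's maximal inequality on dyadic blocks gives
$$P(\exists n:|M_n|>L+\alpha n)\le\sum_{i\ge0}\frac{C2^i}{(L+\alpha2^i)^2}\xrightarrow[L\to\infty]{}0.\tag{5}$$
This bound is uniform in the rule and the function. In particular, $M_n=o(n)$ almost surely.

**Lemma 7.** *Run a floored rule on the sphere, and put $s_n=\log(1/\sigma_n)$. Almost surely:*

1. *$x_n\to0$, and $s_n\ge cn$ for large $n$;*
2. *$\max_{j\le n}s_j\le s_n+o(n)$;*
3. *if $\sum\varepsilon_n<\infty$, then $u_n=x_n/\sigma_n$ is bounded.*

**Proof:** Let $j$ be the last index before $n$ with $|u_j|\le u_*$, or $j=0$ if there is none. Lemma 6 gives
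$$\log q\le\Psi_n\le\max\{\Psi_0,\log(q+u_*)\}+C_0+\sum_{i=j}^{n-1}(C_0\varepsilon_i-3c).$$
Together with (4), this proves claim 3. The sum is also at most $M_n-M_j$, so $\Psi_n=o(n)$.

For every $j\le n$, Lemma 6 gives
$$\Phi_n\le\Phi_j-2c(n-j)+M_n-M_j.$$
Claims 1 and 2 follow from (4), the identity $s_n=(1+\beta)\Psi_n-\Phi_n$, and $\max_{j\le n}(|M_j|+|\Psi_j|)=o(n)$. ∎

### 3.2 The parent can be trapped whatever the population size

The original TBPSA recommends the parent. No floored rule makes that recommendation converge to the global optimum on all functions.

**Theorem 2 (parents do not escape).** *Let $\theta<1/2$. For every initial state and every $\eta>0$, there is a radius $R$ with the following property. For every floored rule and every measurable $g$ equal to $|x|^2$ on $B(0,R)$, the run on $g$ satisfies $P(x_n\to0)\ge1-\eta$.*

**Proof:** By (5), choose $L$ such that, with probability at least $1-\eta$, $M_n\le L+cn/2$ for all $n$.

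Consider a state with $\Phi\le\Phi_0+L$, and let $O$ be the event $x+\sigma W\notin B(0,R)$. By (4), $P(O)\to0$ as $R\to\infty$, uniformly over these states.

Let $S$ and $S'$ be the ideal selection events for the sphere and for $g$. Outside $O$, both are sublevel sets of $|x+\sigma W|$, up to null sets. Hence one of $S\setminus S'$ and $S'\setminus S$ lies in $O$. These two differences have equal probability, so $P(S\triangle S')\le2P(O)$. By Cauchy–Schwarz, the two ideal steps differ by at most $C\sqrt{P(O)}$. Choose $R$ so that this is at most $c/C_0$.

As long as $\Phi_n\le\Phi_0+L$, Lemma 6 gives
$$\Phi_{n+1}-\Phi_n\le-c+M_{n+1}-M_n.$$
On the chosen event, induction yields $\Phi_n\le\Phi_0+L-cn/2$ for all $n$. By (4), $x_n\to0$. ∎

### 3.3 The best point escapes only at the exponent of random search

On the sphere, let $D_T$ be the smallest norm among the first $T$ evaluated points. The simple regret of the naive recommendation is $D_T^2$.

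**Theorem 3 (the exact price of global convergence).** *Let $\theta<1/2$ and $\tau>0$.*

*(a) Every globally convergent floored rule satisfies, almost surely on the sphere,*
$$\limsup_{n\to\infty}\frac{\log\lambda_n}{n^2}\ge\frac{c^2}{2\tau^2},\qquad\limsup_{T\to\infty}\frac{\log(T^{1/d}D_T)}{\sqrt{2\log T}}\ge-\tau.$$

*(b) Some globally convergent floored rule attains equality in the second bound almost surely.*

In particular, floored TBPSA is not globally convergent, since its population grows at most exponentially. Nor is any floored rule whose regret on the sphere is $O(T^{-2/d-\eta})$ for some $\eta>0$.

**Proof of (a):** By Lemma 1, the offspring on the sphere are almost surely unbounded. Since $x_n\to0$, infinitely many generations contain an offspring with $|W_{n,i}|\ge e^{s_n}$. Lévy's lemma, a union bound and Lemma 3 show that the series with terms $\lambda_ne^{-Q(s_n)+Cs_n}$, defined for large $n$, diverges.

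Its terms therefore exceed $n^{-2}$ infinitely often. As $s_n\ge cn$, along these indices
$$\log\lambda_n\ge(1-o(1))\,\frac{s_n^2}{2\tau^2}.\tag{6}$$
This gives the first bound.

Since $p$ is bounded,
$$P\Big(\min_i|x_{j,i}|\le\sigma_j\big(\lambda_j(j+1)^2\big)^{-1/d}\ \Big|\ \mathcal F_j\Big)\le\frac C{(j+1)^2}.$$
Almost surely, only finitely many of these events occur and no offspring equals $0$. Put $T_n=\lambda_0+\dots+\lambda_n$. For some random $K>0$,
$$D_{T_n}\ge K\,T_n^{-1/d}(n+1)^{-2/d}\exp\Big(-\max_{j\le n}s_j\Big)\ge T_n^{-1/d}e^{-(1+o(1))s_n},$$
by Lemma 7. Along the indices in (6), $s_n\le(\tau+o(1))\sqrt{2\log T_n}$. This gives the second bound. ∎

**Proof of (b):** Let
$$\pi_n=\min_{|y|\le n}\sigma_n^{-d}\,p\big((y-x_n)/\sigma_n\big).$$
Choose the smallest admissible $\lambda_n\ge\max\{\lambda_{\min},2^n,1/\pi_n\}$. On any function, every sufficiently late generation hits a given ball $B$ with conditional probability at least $1-e^{-\operatorname{vol}(B)}$. The rule is thus globally convergent.

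On the sphere, Lemma 7 and Lemma 3 with $t=s_n+\log(n+|x_n|)$ give
$$\log\lambda_n\le(1+o(1))\,\frac{s_n^2}{2\tau^2}.\tag{7}$$
Since $\lambda_n\ge2^n$, Lemma 2 gives $\sum\varepsilon_n<\infty$. Hence $u_n$ is almost surely bounded.

Fix an integer $K$. For integers $h\ge1$ and $0\le j\le2h$, consider the event that:

- $|u_j|\le K$ and $\lambda_j\ge2^h$;
- none of the first $2^h$ offspring of generation $j$ has norm at most $\sigma_j(h^22^{-h})^{1/d}$.

The density $p$ is bounded below on $B(0,K+2)$. This event therefore has probability at most $e^{-c_Kh^2}$, for some $c_K>0$. These bounds are summable over $(h,j)$. Almost surely, for every $K$, only finitely many of the events occur.

Suppose that evaluation $T$ belongs to generation $n$. Then $n\le\log_2T$, and some generation $j\le n$ has supplied at least $T/(n+1)$ of the first $T$ points. Take $h=\lfloor\log_2(T/(n+1))\rfloor$. For large $T$ we have $j\le2h$, and so
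$$D_T\le e^{-s_j}(h^22^{-h})^{1/d}\le Ce^{-s_j}\,T^{-1/d}(\log T)^{3/d}.$$
Since $\lambda_j\ge2^h$, the index $j$ tends to infinity with $T$. Then (7) gives $s_j\ge(\tau-o(1))\sqrt{2\log T}$. The limsup is at most $-\tau$, and (a) gives equality. ∎

## 4 Conclusion

For the update rule of TBPSA with $\tau\le1/\sqrt d$, and schedules with $\sum\lambda_n^{-1/4}<\infty$, the failure of global convergence exhibited in [5] persists exactly up to $\lambda_n=O(A^n\Lambda_d(n))$. For floored rules with $\theta<1/2$, global convergence forces the exponent of pure random search on the sphere, along infinitely many budgets. Random diversification [4] does not pay this price, so in this setting population control cannot replace it.

### Further work

For $\tau=1$ and $d\ge2$, we obtain the order $n^2$ of the critical $\log\lambda_n$, but not its constant. The proof of Corollary 1 needs only the stability inequality $(1-\kappa_d/d)e^{\tau^2\kappa_d}<1$ from (2). We do not know the worst function when it fails.

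The value of $\lambda_{\min}$ comes from a compactness argument. We have not shown that the sequential default $4d$ of TBPSA is large enough.
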